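# Dynamics Inside the Ultimate Bound of a Distributed Optimization Scheme

Claude

*Autonomous unpublished manuscript*

*Abstract*— **If the local costs have Lipschitz gradients and their sum is strongly convex, the distributed gradient scheme with a small constant step size $\alpha$ brings all estimates within $O(\alpha)$ of the optimum. We ask what the estimates do once they are there. Fix any nonsymmetric doubly stochastic weight matrix that contracts disagreement, and any smooth vector field that points into a ball of $\mathbb R^q$. We construct one problem on $\mathbb R^{2q+2}$ such that, for every sufficiently small $\alpha$, every rescaled trajectory eventually follows that field, up to a velocity error $O(\alpha)$. Its collective cost is a multiple of $\|y\|^2$, and its local costs are arbitrarily close to convex and smooth except at the optimum. Thus a single problem can be chaotic at all small step sizes. Symmetric weights realize all gradient fields. Conversely, at small step sizes the increments vanish if the weights are symmetric. The estimates converge if the search space is one-dimensional, or if the local costs are convex, or if they are twice continuously differentiable.**

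## I. INTRODUCTION

In the scheme of Nedić and Ozdaglar [2], each of $m$ agents averages its estimate with those of its neighbours and takes a gradient step on its own cost. With a constant step size, the estimates generally miss the minimizer of the sum of the costs. Kvaternik and Pavel [1] proved that this minimizer is nevertheless practically asymptotically stable. Their assumptions on the costs are notably weak: only the sum must be convex (strongly so), and the summands need only have Lipschitz gradients.

An ultimate bound confines the estimates without describing their motion. Does the word "practical" merely conceal a slightly displaced equilibrium, to which every trajectory converges once the step size is small? If not, what can happen inside the bound?

Later work has sharpened the bound to $O(\alpha)$ [3] and extended it to the gradient-push variant on directed graphs [4]. Results on convergence to a point assume more. A unique attracting equilibrium exists for strongly convex local costs [5], [6]. For gradient-push it exists when the local costs are strongly convex, or convex and quadratic [7]. With symmetric weights the scheme is gradient descent on a penalized cost [8]. This gives convergence under a Kurdyka–Łojasiewicz condition [9], or when the penalized cost is strongly convex, as it is for quadratic costs and small $\alpha$ [10]. None of these results settles our question.

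We show that the answer is negative in a strong sense. We keep the cost assumptions of [1], allow a multivariable search space, and, as in [2], do not require symmetric weights. Our results are as follows.

- On every admissible nonsymmetric network, any smooth vector field on a ball is approximately realized inside the ultimate bound (Theorem 3.1). One problem serves for all small step sizes. This gives sustained oscillations in dimension six and positive topological entropy in dimension eight (Corollary 3.1).
- Such oscillations require nonsymmetric weights, a multivariable search space, a nonconvex local cost and a failure of twice continuous differentiability at the optimum (Theorem 3.2). If the costs may depend on the step size, two dimensions already suffice for oscillation (Theorem 3.3).
- In the scalar, symmetric setting of [1], every trajectory converges when the step size is small. The limit can still depend on the initial condition at all small step sizes (Remark 3.2).

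The mechanism is that strong convexity of the sum constrains the local costs at a *common* point, whereas the agents evaluate them at points a distance of order $\alpha$ apart. We use this freedom to cancel the leading drift of the mean estimate on a disc. The next term is a gradient plus a sum of Lie brackets of local gradients, and the brackets are weighted by the asymmetry of the network.

The realization of prescribed vector fields is an established theme for parabolic equations [11] and neural networks [12]. Diffusive coupling is also known to create chaos when the units and coupling are suitably designed [13]. Here the network is given, the units are gradient systems, and their potentials add up to a fixed quadratic. Lie bracket drifts are familiar from extremum seeking [14]. A first-order expansion of the disagreement at equilibrium, which we use along trajectories, appears in [6].

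Section II fixes the setting, Section III contains the results and their proofs, and Section IV concludes.

### A. General Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $DF$ for a Jacobian, and $x^+$ for $x[k+1]$ when $x=x[k]$. Smooth means $C^\infty$. The vector of $m$ ones is $\mathbf 1$, and $e$ is the first basis vector of $\mathbb R^n$. Matrices of size $m\times m$ act blockwise on $(\mathbb R^n)^m$. For $\beta\in\mathbb R^m$ and $y\in\mathbb R^n$, we put $\beta y=(\beta_1y,\dots,\beta_my)$. Finally, $\phi\triangleq\frac1m\mathbf 1\mathbf 1^T$ and $M\triangleq I-\phi$.

## II. PROBLEM SETTING

A group of $m\ge2$ agents seeks the minimizer $y^*$ of $J=J_1+\dots+J_m$ over $\mathbb R^n$.

**A2.1:** (a) Each $J_i$ is differentiable and $\nabla J_i$ is $L$-Lipschitz. (b) $J$ is strongly convex with constant $l>0$. ♢

We put $\mu\triangleq l/m$, so that $\mu\le L$. The communication weights form a fixed matrix $P\in\mathbb R_+^{m\times m}$.

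**A2.2:** $P$ is doubly stochastic and $\sigma\triangleq\|P-\phi\|<1$. ♢

This covers the symmetric primitive matrices of [1], and every irreducible doubly stochastic matrix with positive diagonal. With $d(x)\triangleq(\nabla J_1(x_1),\dots,\nabla J_m(x_m))$, the scheme is
$$x^+=T_\alpha(x)\triangleq Px-\alpha\, d(x).\tag{1}$$
We denote the mean estimate by $y[k]=\frac1m\sum_ix_i[k]$, and set
$$C\triangleq d(\mathbf 1y^*),\qquad \alpha_0\triangleq\frac{(1-\sigma)\mu}{10L^2}.$$
The network enters our construction through the matrix $G\triangleq M+\sum_{j\ge1}(P-\phi)^j$, which satisfies
$$(I-P)G=M,\qquad G\phi=\phi G=0.\tag{2}$$
Since $G+\phi=(I-P+\phi)^{-1}$, the matrix $G$ is symmetric if and only if $P$ is.

We call a set *absorbing* if it is compact, is mapped into itself, and is entered by every trajectory in finite time. Our goal is to describe the motion on an absorbing set of diameter $O(\alpha)$.

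## III. MAIN RESULT

We use the following observation repeatedly. Suppose $D$ is absorbing and a continuous function $V\ge0$ satisfies $V(x^+)\le\lambda V(x)+c$ on $D$, with $0\le\lambda<1$. Then $D\cap\{V\le c'\}$ is absorbing for every $c'>c/(1-\lambda)$.

The first lemma is a version of the known ultimate bound [1], [3], [4]. We state it in the norm
$$N(x)\triangleq\max\left\{\tfrac{\mu}{4L}\|\phi x\|,\ \|Mx\|\right\}.$$

**Lemma 3.1:** Suppose that A2.1 and A2.2 hold and $0<\alpha\le\alpha_0$. For any positive $\gamma\ge4\|C\|/(1-\sigma)$, the set $B_\alpha\triangleq\{x:N(x-\mathbf 1y^*)\le\alpha\gamma\}$ is absorbing and contains an equilibrium.

*Proof:* Let $a=\|\phi(x-\mathbf 1y^*)\|$ and $b=\|Mx\|$. A gradient step of size $\alpha\le1/L$ on $J/m$ is a contraction with factor $1-\alpha\mu$. Also $\|d(x)-d(\phi x)\|\le Lb$ and $\|d(x)\|\le L(a+b)+\|C\|$. Hence
$$a^+\le(1-\tfrac{\alpha\mu}2)a+\alpha Lb,\qquad b^+\le\sigma b+\alpha L(a+b)+\alpha\|C\|.\tag{3}$$
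Write $N=N(x-\mathbf 1y^*)$. Since $\alpha L+4\alpha L^2/\mu\le(1-\sigma)/2$, we get
$$N^+\le\max\left\{(1-\tfrac{\alpha\mu}4)N,\ \tfrac{1+\sigma}2N+\alpha\|C\|\right\}.\tag{4}$$
Thus $N^+\le\lambda\max\{N,\alpha\gamma\}$, where $\lambda=\max\{1-\frac{\alpha\mu}4,\frac{3+\sigma}4\}<1$. So $B_\alpha$ is absorbing. It is convex, and Brouwer's theorem supplies the equilibrium. ■

The next lemma is the only step of the construction that uses the asymmetry of $P$.

**Lemma 3.2:** Suppose that A2.2 holds, and let $X$ be a smooth vector field on $\mathbb R^q$. If $P$ is not symmetric, or if $X$ is a gradient, there are smooth maps $F_1,\dots,F_m$ from $\{\theta\in\mathbb R^q:\|\theta\|<5\}$ to $\mathbb R^{q+1}$ with
$$\sum_iF_i=0,\qquad\sum_{i,j}G_{ij}\,DF_i^TF_j=X.\tag{5}$$

*Proof:* Let $f\perp\mathbf 1$ be nonzero and put $w=Gf$. Then $f=(I-P)w$ and $w\perp\mathbf 1$, so $f^TGf\ge(1-\sigma)\|w\|^2>0$.

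If $X=\nabla U$, take $F_i=(0,f_iS)$, where $S=\sqrt{2(K+U)/f^TGf}$ and the constant $K$ is large. The second sum in (5) is then $(f^TGf)S\nabla S=X$.

If $P$ is not symmetric, neither is $G=MGM$. We can therefore choose $f,g\perp\mathbf 1$ with
$$f^TGg-g^TGf=1.\tag{6}$$
Define
$$Q=\tfrac12(f^TGf)\|\theta\|^2+\tfrac12(g^TGg)\|X\|^2+(g^TGf)\,\theta^TX,$$
and take $F_i=(f_i\theta+g_iX,\ f_iS)$, where now $S=\sqrt{2(K-Q)/f^TGf}$ with $K$ large. The second sum in (5) equals
$$(f^TGf)\theta+(f^TGg)X+(g^TGf)DX^T\theta+(g^TGg)DX^TX-\nabla Q.$$
Since $\nabla(\theta^TX)=X+DX^T\theta$, this is $(f^TGg-g^TGf)X=X$. ■

We now build the costs. Let $n=2q+2$, and write points of $\mathbb R^n$ as $(r,\theta,p)\in\mathbb R\times\mathbb R^q\times\mathbb R^{q+1}$. We abbreviate $v=(\theta,p)$ and $\omega=(r,p)$. Given functions $H_i$ and offsets $\beta_i$, define
$$E(u)\triangleq\frac1m\sum_iH_i(\beta_ie+u),\qquad Y(u)\triangleq\frac1m\sum_{i,j}G_{ij}\nabla^2H_i(\beta_ie+u)\nabla H_j(\beta_je+u).$$
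The fields $-\nabla E$ and $Y$ will be the first- and second-order drifts of the mean. The first is to vanish on the disc
$$Z\triangleq\{(0,\theta,0):\|\theta\|\le2\}.$$

**Lemma 3.3:** Let the $F_i$ be as in Lemma 3.2, and let $0<\varepsilon\le1$. There exist $\nu>0$, a vector $\beta\perp\mathbf 1$ with all $|\beta_i|\ge5$, and functions $H_i:\mathbb R^n\to\mathbb R$, positively homogeneous of degree two and smooth away from the origin, such that:

(a) $\sum_iH_i(y)=\frac m2\|y\|^2$, and $-\varepsilon I\preceq\nabla^2H_i\preceq4I$ away from the origin.

(b) $\nabla E=0$ on $Z$, and $u^T\nabla E(u)>0$ for all $u\notin Z$.

(c) On $Z$, the $\theta$-component of $Y$ equals $\nu X(\theta)$.

(d) For $\|u\|\le\frac32$, we have $\|\nabla_\omega E-\omega\|\le\frac12\|\omega\|$ and $\nabla_\theta E=O(\|\omega\|^2)$.

*Proof:* Let $\psi:\mathbb R_+\to[0,1]$ be smooth and nondecreasing, with zero set $[0,2]$, and equal to one for large arguments. By letting $\psi(t)$ vary slowly in $\log t$, we can make $\sup_t(t\psi'+t^2|\psi''|)$ as small as we wish. Let $\zeta(v)$ be smooth, equal to one for $\|v\|\le3$ and to zero for $\|v\|\ge4$. For $\delta>0$, define the smooth, compactly supported functions
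$$w_i(v)=\tfrac12\big(\psi(\|v\|)-1\big)\|\theta\|^2+\delta\,\zeta(v)\,p^TF_i(\theta).$$
The Hessian of the first term is $\psi-1$ times the projection onto the $\theta$-coordinates, plus an error bounded by a multiple of the supremum above. We fix $\psi$ and $\delta$ so that
$$-(1+\tfrac\varepsilon4)I\preceq\nabla^2w_i\preceq\tfrac\varepsilon4I.$$

Split the agents into groups $V_+$ and $V_-$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$, and let $V(i)$ be the group containing $i$. Put $\beta_i=R|V_-|$ on $V_+$ and $\beta_i=-R|V_+|$ on $V_-$, where $R\ge5$ will be taken large. Then $\beta\perp\mathbf 1$ and $R\le|\beta_i|\le mR$.

With $s=r/\beta_i$, define $W_i(r,v)=s^2w_i(v/s)$ for $s>0$, and $W_i=0$ otherwise. Because $w_i$ has compact support, $W_i$ is smooth away from the origin. Set
$$H_i(y)=\tfrac12\|y\|^2+W_i(y)-\frac1{|V(i)|}\sum_{j\notin V(i)}W_j(y).\tag{7}$$
Thus each agent's perturbation lives in its own half-space, where the other group cancels it.

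*(a):* The perturbations in (7) sum to zero. For $s>0$, the $vv$-block of $\nabla^2W_i$ is $\nabla^2w_i(v/s)$, and the other entries are uniformly $O(1/R)$. For large $R$ we therefore have $-(1+\frac\varepsilon2)I\preceq\nabla^2W_i\preceq\frac\varepsilon2I$.

On agent $i$'s own half-space, the eigenvalues of $\nabla^2H_i$ lie in $[-\frac\varepsilon2,1+\frac\varepsilon2]$. Elsewhere they lie in $[1-\varepsilon,3+\varepsilon]$, since the ratio of the group sizes is at most two.

*(b):* We have $\|\nabla W_j(r,v)\|\le K_0|r|/R$, with $K_0$ independent of $R$. Hence
$$\|\nabla E(u)-u\|\le2K_0(m+\|u\|/R).$$
If $R\ge4K_0$, it follows that $u^T\nabla E(u)>0$ whenever $\|u\|>R_0\triangleq\max\{4K_0m,3\}$.

Now let $u=(r,\theta,p)$ satisfy $\|u\|\le R_0$, and take $R\ge4R_0$. Then $s_i\triangleq1+r/\beta_i\in[\frac34,\frac54]$, so each point $\beta_ie+u$ lies in agent $i$'s own half-space. Therefore
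$$H_i(\beta_ie+u)=\tfrac12(\beta_i+r)^2+\tfrac12\|p\|^2+\tfrac12\psi\!\left(\tfrac{\|v\|}{s_i}\right)\|\theta\|^2+\delta s_i\,\zeta\!\left(\tfrac v{s_i}\right)p^TF_i\!\left(\tfrac\theta{s_i}\right).\tag{8}$$
The average over $i$ of the last term vanishes at $r=0$, by (5), and depends on $r$ only through the ratios $r/\beta_i$. It can therefore be written as $r\,p^T\Lambda(u)$, where $\Lambda$ is smooth and $\|\Lambda\|+\|D\Lambda\|=O(1/R)$ on this ball. Thus
$$E(u)=\mathrm{const}+\tfrac12\|\omega\|^2+\frac{\|\theta\|^2}{2m}\sum_i\psi\!\left(\tfrac{\|v\|}{s_i}\right)+r\,p^T\Lambda(u).\tag{9}$$
Along the ray $tu$, $0\le t\le1$, the argument of $\psi$ is $t\|v\|/(1+tr/\beta_i)$, which is nondecreasing in $t$. For large $R$ we obtain
$$u^T\nabla E(u)\ge\tfrac12\|\omega\|^2+\frac{\|\theta\|^2}m\sum_i\psi\!\left(\tfrac{\|v\|}{s_i}\right).$$
The right-hand side vanishes only on $Z$. At points of $Z$ the terms containing $\psi$ vanish with all their derivatives, so (9) gives $\nabla E=0$ there.

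*(c):* At a point of $Z$, (8) shows that $\nabla H_j=(\beta_j,0,\delta F_j(\theta))$. It also shows that the $\theta$-rows of $\nabla^2H_i$ are $[\,0\ \ 0\ \ \delta DF_i(\theta)^T]$. The claim follows from (5), with $\nu=\delta^2/m$.

*(d):* If $\|u\|\le\frac32$, then $\|v\|/s_i\le2$, and the terms containing $\psi$ drop out of (9). Both estimates follow for large $R$. ■

We can now state the main result. For a state $x$, let $\theta(x)$ denote the $\theta$-component of the rescaled mean $\frac1{\alpha m}\sum_ix_i$.

**Theorem 3.1:** Suppose that A2.2 holds and $0<\varepsilon\le1$. Let $X$ be a smooth vector field on $\mathbb R^q$ with $\theta^TX(\theta)<0$ for $\|\theta\|\ge1$. Assume that $P$ is not symmetric, or that $X$ is a gradient. Then there are costs $J_1,\dots,J_m$ on $\mathbb R^{2q+2}$ and constants $\nu,K,\bar\alpha>0$, all independent of $\alpha$, with the following properties.

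(a) A2.1 holds with $L=4$ and $J(y)=\frac m2\|y\|^2$. Each $J_i$ is smooth away from $y^*=0$, and $J_i+\frac\varepsilon2\|\cdot\|^2$ is convex.

(b) For every $\alpha\in(0,\bar\alpha]$, the scheme (1) has an absorbing set $D_\alpha$ on which $\|x\|\le K\alpha$, $\|\theta(x)\|\le\frac32$, and
$$\big\|\theta(x^+)-\theta(x)-\nu\alpha^2X(\theta(x))\big\|\le K\alpha^3.\tag{10}$$

(c) For each such $\alpha$, there is a continuous map $\xi$ from the closed unit ball of $\mathbb R^q$ to the interior of $D_\alpha$ with $\theta(\xi(\theta_0))=\theta_0$.

In other words, every trajectory eventually carries out Euler's method for $\dot\theta=X(\theta)$, with step $\nu\alpha^2$ and velocity error $O(\alpha)$. Every initial value in the unit ball is available.

*Proof:* Take $H_i$, $\beta$ and $\nu$ from Lemma 3.3, and define
$$J_i(y)=c_i\,e^Ty+H_i(y),\qquad c=(P-I)\beta.$$
Since $\mathbf 1^Tc=0$, part (a) follows from Lemma 3.3(a).

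Substitute $x=\alpha(\beta e+u)$. The gradient of $H_i$ is homogeneous of degree one and $P\beta-c=\beta$, so (1) becomes exactly
$$u^+=Pu-\alpha h(u),\qquad h_i(u)\triangleq\nabla H_i(\beta_ie+u_i).\tag{11}$$
The map $h$ is globally Lipschitz and does not depend on $\alpha$. Let $\bar u=(r,\theta,p)$ be the mean of the $u_i$, so that $\theta=\theta(x)$, and let $z=Mu$.

We construct a decreasing sequence of absorbing sets for (11). Throughout, $\alpha$ is sufficiently small, and the constants in $O(\cdot)$ are uniform in $\alpha$ and over the set considered.

*Step 1: the deviation.* By Lemma 3.1, the set $D^0=\{u:N(\beta e+u)\le\gamma\}$ is absorbing for large $\gamma$. It does not depend on $\alpha$. We choose $\gamma$ so that its interior contains every $u$ with $\max_i\|u_i\|\le2$.

On $D^0$ we have $\|z^+\|\le\sigma\|z\|+O(\alpha)$. Hence $D^1=D^0\cap\{\|z\|\le K_1\alpha\}$ is absorbing for large $K_1$. We also require $K_1>\max_{\|\bar u\|\le1}\|Gh(\mathbf 1\bar u)\|$.

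On $D^1$ we have $h(u)=h(\mathbf 1\bar u)+O(\alpha)$, and so
$$\bar u^+=\bar u-\alpha\nabla E(\bar u)+O(\alpha^2).\tag{12}$$
Put $\hat z=z+\alpha Gh(\mathbf 1\bar u)$. Using $\bar u^+-\bar u=O(\alpha)$ and the identity $G-M=PG$ from (2), we find
$$\hat z^+=Pz+\alpha(G-M)h(\mathbf 1\bar u)+O(\alpha^2)=P\hat z+O(\alpha^2).$$
Since $\phi\hat z=0$, the set $D^2=D^1\cap\{\|\hat z\|\le K_2\alpha^2\}$ is absorbing for large $K_2$.

*Step 2: the mean.* Each $h_i$ is smooth for $\|u_i\|\le4$, because $|\beta_i|\ge5$. At points of $D^2$ with $\|\bar u\|\le3$, we expand $h_i$ about $\bar u$ and insert $z=-\alpha Gh(\mathbf 1\bar u)+O(\alpha^2)$. This gives
$$\bar u^+=\bar u-\alpha\nabla E(\bar u)+\alpha^2Y(\bar u)+O(\alpha^3).\tag{13}$$
Consequently, with $\Gamma(\bar u)\triangleq2\bar u^TY(\bar u)+\|\nabla E(\bar u)\|^2$,
$$\|\bar u^+\|^2-\|\bar u\|^2=-2\alpha\,\bar u^T\nabla E(\bar u)+\alpha^2\Gamma(\bar u)+O(\alpha^3).\tag{14}$$

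Consider the shell $1\le\|\bar u\|\le3$. There $\bar u^T\nabla E\ge0$, with equality only on $Z$. At points of $Z$ in the shell, Lemma 3.3(b) and (c) give $\Gamma=2\nu\theta^TX(\theta)<0$. By compactness, there is $\eta>0$ such that each point of the shell satisfies $\Gamma\le-\eta$ or $\bar u^T\nabla E\ge\eta$. In either case (14) is at most $-\eta\alpha^2/2$.

At points of $D^2$ with $\|\bar u\|\ge3$, the same decrease follows from (12). Indeed, on that part of $D^0$ the quantity $\bar u^T\nabla E$ has a positive lower bound independent of $\alpha$.

Thus $\|\bar u\|^2$ decreases by a fixed amount whenever $\|\bar u\|\ge1$. Since $\bar u$ moves by $O(\alpha)$ in one step, $D^3=D^2\cap\{\|\bar u\|\le\frac32\}$ is absorbing.

*Step 3: the transverse coordinates.* On $D^3$, (12) and Lemma 3.3(d) give
$$\|\omega^+\|\le(1-\tfrac\alpha2)\|\omega\|+O(\alpha^2).$$
So $D^4=D^3\cap\{\|\omega\|\le K_3\alpha\}$ is absorbing for large $K_3$. On $D^4$, Lemma 3.3(d) gives $\nabla_\theta E=O(\alpha^2)$. Lemma 3.3(c) shows that the $\theta$-component of $Y$ is $\nu X(\theta)+O(\alpha)$. The $\theta$-component of (13) is therefore (10), which proves (b) with $D_\alpha=\alpha(\beta e+D^4)$.

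For (c), take $\bar u=(0,\theta_0,0)$ and $z=-\alpha Gh(\mathbf 1\bar u)$. Then $\hat z=0$ and $\omega=0$, and all the inequalities defining $D^4$ are strict. ■

The condition on $X$ outside the unit ball is only a normalization. A smooth field on a smaller ball can always be extended to satisfy it.

**Corollary 3.1:** Suppose that $P$ satisfies A2.2 and is not symmetric. For each statement below, there are costs as in Theorem 3.1(a) for which it holds at every sufficiently small step size.

(a) On $\mathbb R^6$: for a nonempty open set of initial states, $y[k]$ rotates forever at distance at least $\alpha/4$ from $y^*$, and does not converge.

(b) On $\mathbb R^8$: the topological entropy of $T_\alpha$ on $D_\alpha$ is at least $c_0\alpha^2$, where $c_0>0$ is independent of $\alpha$.

*Proof: (a):* Take $X(\theta)=(\frac14-\|\theta\|^2)\theta+(-\theta_2,\theta_1)$. This field points strictly into the annulus $\frac14\le\|\theta\|\le\frac34$ along its boundary. By (10), the states of $D_\alpha$ with $\theta(x)$ in the annulus form an invariant set. On this set the polar angle of $\theta$ grows by $\nu\alpha^2(1+O(\alpha))$ at each step. The set has nonempty interior by Theorem 3.1(c).

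*(b):* We use the path-crossing argument for topological horseshoes [15]. Let $\mathcal S=[-1,1]^2$, with coordinates $(a,b)$. Smale's horseshoe [16] provides a compactly supported diffeomorphism $\mathcal F$ of the plane, isotopic to the identity, and disjoint closed intervals $I_0,I_1\subset(-1,1)$ with the following property. Each strip $I_i\times[-1,1]$ is mapped into $\{|b|<1\}$, with one vertical side going into $\{a<-1\}$ and the other into $\{a>1\}$.

Suspend $\mathcal F$ in a solid torus inside the open unit ball of $\mathbb R^3$. This gives a smooth field with unit angular speed, whose return map to a cross-section containing $\mathcal S$ is $\mathcal F$. Extend it to a field $X$ admissible in Theorem 3.1.

For $x[0]\in D_\alpha$, let $\theta(t)$ interpolate the values $\theta(x[k])$ linearly at the times $t=\nu\alpha^2k$. This curve depends continuously on $x[0]$, and (10) gives $\|\dot\theta-X(\theta)\|=O(\alpha)$. Suppose that it passes through a point of $\mathcal S$. By Gronwall's inequality, for small $\alpha$ it stays in the torus for two more turns, with angular speed in $[\frac12,2]$. Its next return to the section is within $O(\alpha)$ of the image of that point under $\mathcal F$. Transversality makes the successive return points continuous in $x[0]$.

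Start with the path of initial states $\xi(\theta_0)$, where $\theta_0$ runs over $[-1,1]\times\{0\}\subset\mathcal S$. Suppose that, on some parameter interval, the $j$th return points form a path in $\{|b|\le1\}$ whose first coordinate covers $[-1,1]$. Given $i\in\{0,1\}$, restrict to a subinterval on which that coordinate stays in $I_i$ and passes from one endpoint to the other. The next return points again form a path of the same kind. By induction, every binary word of length $j$ is the sequence of strips visited by some trajectory, within $O(j/\alpha^2)$ iterations.

There is a fixed $\eta>0$ such that two trajectories with different words have $\theta$-values at least $\eta$ apart at one of these iterations. Otherwise their angles, return times and return points would be $O(\eta)$-close up to the first differing letter, which contradicts $I_0\cap I_1=\emptyset$ for small $\eta$. We thus have $2^j$ orbit segments of length $O(j/\alpha^2)$, separated by an amount independent of $j$. The entropy bound follows. ■

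We next show that each feature of these examples is needed. Part (a) below is known [9], and part (c) is a standard monotonicity argument. We include both for completeness. Part (b) uses an invariant cone, as in the theory of inertial manifolds [17].

**Theorem 3.2:** Suppose that A2.1 and A2.2 hold and $0<\alpha\le\alpha_0$.

(a) If $P$ is symmetric, then $\sum_k\|x[k+1]-x[k]\|^2<\infty$ along every trajectory.

(b) If $n=1$, every trajectory converges.

(c) If every $J_i$ is convex, every trajectory converges.

(d) If every $J_i$ is $C^2$ near $y^*$, then (1) has a globally asymptotically stable equilibrium for all sufficiently small $\alpha$. If the Hessians are $L_2$-Lipschitz on $\mathbb R^n$, it suffices that
$$8\alpha L_2\|C\|\le(1-\sigma)\mu.\tag{15}$$

*Proof:* All trajectories are bounded, by Lemma 3.1. Note that $\alpha L\le(1-\sigma)/10$.

*(a):* Here $x^+=x-\nabla\Psi(x)$, with $\Psi(x)=\frac12x^T(I-P)x+\alpha\sum_iJ_i(x_i)$. The gradient of $\Psi$ has Lipschitz constant at most $1+\sigma+\alpha L<2$. So each step lowers $\Psi$ by at least a fixed positive multiple of $\|x^+-x\|^2$.

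*(b):* Let $\Delta=x^+-x$, $a=\|\phi\Delta\|$ and $b=\|M\Delta\|$. Subtracting consecutive updates gives
$$\|\phi\Delta^+-\phi\Delta\|\le\alpha L(a+b),\qquad b^+\le\sigma b+\alpha L(a+b).$$
If $b>a$ at every iteration, then $b^+\le(\sigma+2\alpha L)b$, and the increments are summable.

Otherwise $b\le a$ at some iteration. Then
$$b^+\le(\sigma+2\alpha L)a\le(1-2\alpha L)a\le a^+,$$
so the inequality $b\le a$ persists. Moreover $\|\phi\Delta^+-\phi\Delta\|\le2\alpha L\|\phi\Delta\|$, so the scalar $y[k+1]-y[k]$ keeps its sign from then on. The bounded sequence $y[k]$ is thus eventually monotone. Hence $a$ is summable, and so is $b$.

*(c):* Let $\hat x$ be any equilibrium, and put $\Delta=x-\hat x$ and $D=d(x)-d(\hat x)$. Convexity and A2.1(a) give $\Delta^TD\ge\|D\|^2/L$ [18, Theorem 2.1.5]. We also have
$$\|P\Delta\|^2\le\|\Delta\|^2-(1-\sigma)\|M\Delta\|^2,\qquad\|(I-P)\Delta\|\le2\|M\Delta\|.$$
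Expanding $\|P\Delta-\alpha D\|^2$ and applying Young's inequality,
$$\begin{aligned}\|\Delta^+\|^2-\|\Delta\|^2&\le-(1-\sigma)\|M\Delta\|^2+4\alpha\|M\Delta\|\|D\|-\left(\tfrac{2\alpha}L-\alpha^2\right)\|D\|^2\\&\le-\tfrac{1-\sigma}2\|M\Delta\|^2-\tfrac\alpha L\|D\|^2.\end{aligned}$$
Hence $x^+-x=(P-I)\Delta-\alpha D$ tends to zero, and every limit point is an equilibrium. Taking $\hat x$ to be a limit point, the monotonicity of $\|\Delta\|$ gives convergence.

*(d):* For $x\in B_\alpha$ with mean $y$, we have $\|x_i-y\|\le\alpha\gamma$. As $\alpha\to0$, the set $B_\alpha$ shrinks to $\mathbf 1y^*$. For small $\alpha$, therefore, $\|\nabla^2J_i(x_i)-\nabla^2J_i(y)\|\le\mu/2$ throughout $B_\alpha$. Under (15), $\gamma$ can be chosen so that this holds. It follows that
$$\tfrac\mu2I\preceq\tfrac1m\sum_i\nabla^2J_i(x_i)\preceq LI.$$
Consequently, the linear map $DT_\alpha(x)$ obeys (3) with $C=0$, where $a$ and $b$ are the norms of the mean and deviation parts of a tangent vector. By (4), its $N$-norm is at most $\max\{1-\frac{\alpha\mu}4,\frac{1+\sigma}2\}<1$. So $T_\alpha$ is a contraction of the convex absorbing set $B_\alpha$, which it maps into its interior. ■

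Parts (a) and (b) have an exact converse if the costs are allowed to depend on the step size.

**Theorem 3.3:** Suppose that $P$ satisfies A2.2 and is not symmetric, and that $n\ge2$. There is a constant $L$ with the following property. For every sufficiently small $\alpha$, there are smooth costs satisfying A2.1 with this $L$ and with $J(y)=\frac m2\|y\|^2$, for which some trajectory has $x[k+1]-x[k]\not\to0$.

*Proof:* It suffices to treat $n=2$. Take $f,g$ as in (6), and set
$$A_i=\begin{bmatrix}f_i&g_i\\g_i&-f_i\end{bmatrix},\qquad A=\operatorname{diag}(A_1,\dots,A_m).$$
We look for an eigenvalue $\lambda=1+\alpha^2\kappa$ of $P-\alpha A$, with $\kappa$ bounded and eigenvector $\mathbf 1\bar u+z$, where $\phi z=0$. The deviation part of the eigenvalue equation gives $z=-\alpha(G+O(\alpha))A\mathbf 1\bar u$. Since $\sum_iA_i=0$, the mean part becomes
$$\kappa\bar u=\Big(\tfrac1m\sum_{i,j}G_{ij}A_iA_j+O(\alpha)\Big)\bar u,$$
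with a remainder analytic in $(\kappa,\alpha)$. By (6), the leading matrix is
$$\frac1m\begin{bmatrix}k_0&1\\-1&k_0\end{bmatrix},\qquad k_0=f^TGf+g^TGg.$$
Its eigenvalues are simple and nonreal. The implicit function theorem therefore gives a nonreal $\lambda=1+O(\alpha^2)$.

Choose a real $\tau=O(\alpha)$ with $|\lambda-\alpha\tau|=1$. The linear system
$$u^+=Pu-\alpha(A+\tau I)u\tag{16}$$
then has a bounded solution whose increments do not tend to zero. Scale it so that $\|u_i[k]\|\le1$ for all $i$ and $k$.

Let $\chi$ be smooth, equal to one near the closed unit disc and zero outside the disc of radius two. Put $w_i(y)=\frac12\chi(y)\,y^T(A_i+(\tau-1)I)y$. Choose $\beta\perp\mathbf 1$ with entries at least $5$ apart, and let $c=(P-I-\alpha I)\beta$. With indices taken modulo $m$, define
$$J_i(y)=\tfrac12\|y\|^2+c_ie^Ty+\alpha^2w_i\!\left(\tfrac y\alpha-\beta_ie\right)-\alpha^2w_{i+1}\!\left(\tfrac y\alpha-\beta_{i+1}e\right).$$
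These costs have the required sum, and their Hessians are bounded independently of $\alpha$. At $x_i=\alpha(\beta_ie+u_i)$ with $\|u_i\|\le1$,
$$\nabla J_i(x_i)=(\alpha\beta_i+c_i)e+\alpha(A_i+\tau I)u_i.$$
Hence $x=\alpha(\beta e+u)$ turns the chosen solution of (16) into a trajectory of (1). ■

**Remark 3.1:** Fix $n$ and a matrix $P$ satisfying A2.2. Theorems 3.2 and 3.3 show that the following are equivalent.

(i) For all $L$ and $l$, there is a threshold on $\alpha$ below which the increments vanish along every trajectory of every problem satisfying A2.1.

(ii) Either $P$ is symmetric or $n=1$.

The ultimate bound of Lemma 3.1 depends on $P$ only through $\sigma$, so it cannot detect this distinction. ♢

**Remark 3.2:** In the precise setting of [1], Theorem 3.2(b) gives convergence, but the limit need not be unique. Take $m=2$, $P=\phi$ and
$$J_1'(y)=y-1-2|y|,\qquad J_2'(y)=y+1+2|y|,$$
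so that $J(y)=y^2$ up to a constant. For every $\alpha\in(0,\frac13)$, direct substitution shows that
$$\tfrac\alpha{1-3\alpha}(3,1)\qquad\text{and}\qquad-\tfrac\alpha{1-3\alpha}(1,3)$$
are equilibria. At both, the Jacobian of $T_\alpha$ has eigenvalues $\frac12-\alpha\pm\sqrt{\frac14+4\alpha^2}$, which lie in $(-1,1)$. The scheme is thus bistable at all these step sizes.

For any $P$ satisfying A2.2, we may also apply Theorem 3.1 to $X=-\nabla U$, where $U$ has many nondegenerate local minima. This gives, for one problem on $\mathbb R^4$ and all small $\alpha$, any prescribed finite number of disjoint compact invariant sets with nonempty interior. ♢

**Remark 3.3:** The costs of Theorem 3.1 are smooth except at $y^*$, and Theorem 3.2(d) shows that an exception there is unavoidable when one problem is to serve for all small $\alpha$.

For a given $\alpha$ the singularity can be removed. Multiply each $H_i-\frac12\|y\|^2$ by $\chi(y/\alpha)$, where $\chi$ is now a smooth function that vanishes near the origin and equals one outside the unit ball. This changes neither $J$, nor $C$, nor the dynamics on $D_\alpha$, where $\|x_i\|\ge3\alpha$. The new costs are smooth, with $L=O(1)$ and $L_2=O(1/\alpha)$. Applied to the multi-well example of Remark 3.2, this shows that, for a fixed network, the restriction $\alpha=O(1/L_2)$ in (15) has the correct order. ♢

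## IV. CONCLUSIONS

We have examined the motion that remains after the distributed gradient scheme reaches its ultimate bound. With Lipschitz local gradients and a strongly convex sum, a smaller step size shrinks this motion and slows it down, but need not simplify it. In sufficiently high dimension, every admissible network approximately realizes all gradient fields on a ball, and every nonsymmetric one realizes all smooth fields. At small step sizes, sustained oscillation is ruled out by symmetric weights, a scalar search space, convex local costs or continuous local Hessians. We have not determined the least dimension in which a single problem can be chaotic at all small step sizes; our results place it between two and eight.
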